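# A Cube-Root Law for Regularized Least Squares and its Homotopy Continuation beyond the ℓ₁ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many products with $A$ and $A^T$ are needed for convex regularized least squares over the unit ball of a general norm. We give a deterministic method whose error after $T$ products is $O(\beta^2\min\{D^2/T^2,\,w^2/T^3\})$. Here $D$ and $w$ are the radius and Gaussian width of the image of the ball under $A$, and the method knows neither. The factor $\beta$ is the UMD constant of the norm. It is at most logarithmic for the $\ell_p$, group, nuclear and spectral norms, and for all symmetric polytopes with polynomially many facets or vertices. With homotopy continuation, a structured signal is recovered at a cost per stage governed by the square root of a restricted condition number or the cube root of the statistical degrees of freedom, whichever is smaller. For deterministic methods, the rate $w^2/T^3$ cannot be improved in any norm, apart from logarithms. Some hypothesis on the norm is necessary: we construct a regularizer for which restricted conditioning permits no acceleration at all.

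## 1. Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi(x)\triangleq \tfrac12\|Ax-b\|_2^2+\Psi(x), \tag{1}$$

where $\Psi$ is proper, closed and convex, and $\operatorname{dom}\Psi$ lies in the unit ball $B$ of a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. A method is given $b$, $\Psi$ and the norm. Its cost is the number of products with $A$ or $A^T$. We measure $A$ only through its action on $B$:

$$D=\max_{x\in B}\|Ax\|_2,\qquad w=\big(\mathbf E\|A^Tg\|_*^2\big)^{1/2},\quad g\sim N(0,I). \tag{2}$$

Both quantities are invariant under linear changes of variables, and $D\le w$.

Lin & Xiao (2014) showed that, for the $\ell_1$ penalty, acceleration can exploit curvature bounds that hold only in the relevant directions. Their homotopy method costs $\widetilde O(\sqrt{\kappa}\log(1/\epsilon))$, where $\kappa$ is a condition number over sparse vectors. The proof keeps every iterate sparse, so that a Euclidean analysis applies. This leaves two questions. For which regularizers does restricted curvature suffice for acceleration? And what is the best rate that such structure allows?

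General convex optimization suggests a pessimistic answer to the first question. Non-Euclidean acceleration uses a strongly convex function with small range on $B$ (d'Aspremont et al., 2018), and many norms have none. For smooth functions on the $\ell_p$ ball with $p\ge2$, the best high-dimensional rate is $T^{-1-2/p}$ up to logarithms (Guzmán & Nemirovski, 2015).

Our first contribution is that least squares needs much less from the geometry. The *UMD constant* of the norm is the least $\beta$ such that

$$\mathbf E\Big\|\sum_t\varepsilon_td_t\Big\|^2\le\beta^2\,\mathbf E\Big\|\sum_td_t\Big\|^2$$

for all finite martingale difference sequences $(d_t)$ and all signs $\varepsilon_t$. We solve (1) to accuracy $\epsilon$ with

$$O\Big(1+\min\Big\{\Big(\frac{\beta^2D^2}{\epsilon}\Big)^{1/2},\ \Big(\frac{\beta^2w^2}{\epsilon}\Big)^{1/3}\Big\}\Big) \tag{3}$$

products. The following values are known (Hytönen et al., 2016; Randrianantoanina, 2002).

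| Norm | $\beta$ |
|---|---|
| Euclidean | $1$ |
| $\ell_p$ and Schatten-$p$, $1<p<\infty$ | $O(p^2/(p-1))$ |
| $\ell_1$, $\ell_\infty$, nuclear, spectral | $O(\log n)$ |

Passing to a subspace, a quotient or the dual does not increase $\beta$, and an $\ell_2$-sum has the larger of the two constants. Thus $\beta$ is also logarithmic for group norms and for norms $\|Fx\|_1$ with polynomially many rows, such as total variation. It is $O(\log N)$ for every symmetric polytope with $N$ facets or $N$ vertices.

Our second contribution is a homotopy method that turns (3) into linear convergence to statistical accuracy under a static restricted eigenvalue condition. Our third is a pair of lower bounds. The cube-root exponent cannot be improved in any geometry, and the dependence on $\beta$ cannot be removed.

Some special cases have precedents.

- Karmarkar et al. (2026) solve $\ell_2$–$\ell_1$ matrix games with $\widetilde O(\epsilon^{-2/3})$ products. This is the closest result to ours, and it gives the cube-root exponent for consistent systems on the $\ell_1$ ball. Kornowski & Shamir (2025) prove lower bounds for such games.
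- On the cube, the square-root bound can be obtained from adaptive diagonal preconditioning (Ene et al., 2021) and Grothendieck's inequality. Sherman (2017) accelerates $\ell_\infty$ regression using the absolute values of the entries of $A$.
- Loginov et al. (2026) study rates when smoothness is measured in a known norm different from that of the domain.
- Pilanci & Wainwright (2016) use sketches whose number of rows is a squared Gaussian width.

To our knowledge, the cube-root bound is new for the nuclear norm, and both bounds are new for general polytopes with few facets.

The bound (3) counts products only. For a general norm, the work between products includes a variational inequality that we do not know how to solve efficiently. For the $\ell_1$ and nuclear norms we replace it by an explicit convex–concave program. All subproblems are assumed to be solved exactly. Proofs are in the appendix.

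## 2. A level method on growing subspaces

Suppose $A^Te$ is known for every $e$ in a subspace $E\ni b$, and let $P$ be the orthogonal projector onto $E$. Then we know the convex minorant

$$\phi_E(x)=\tfrac12\|P(Ax-b)\|_2^2+\Psi(x)=\phi(x)-\tfrac12\|(I-P)Ax\|_2^2 . \tag{4}$$

Algorithm 1 picks a point in a level set of this model and enlarges $E$ so that the model is exact there. Its outer loop is that of level methods (Lemaréchal et al., 1995; Lan, 2015). The rule for picking the point, called the *center*, is specified in Section 3.

**Algorithm 1** (input: $\epsilon>0$)

1. Let $x$ minimize $\phi_{\operatorname{span}(b)}$, and let $l$ be the minimum value.
2. While $G\triangleq\phi(x)-l>\epsilon$, run the following *phase*. Set $\ell=l+G/2$, $x_0=x$, $z_0=0$ and $E_1=\operatorname{span}(b,Ax_0)$. For $t=1,2,\dots$:
   - Let $K_t=\{z:\phi_{E_t}(z)\le\ell\}$. If $K_t$ is empty, set $l\leftarrow\ell$ and end the phase.
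   - Choose a center $z_t\in K_t$. Write $(I-P_t)Az_t=\rho_te_t$, where $P_t$ projects onto $E_t$, $\rho_t\ge0$, and $e_t$ is a unit vector (or zero if $\rho_t=0$).
   - Compute $A^Te_t$ and set $E_{t+1}=E_t+\operatorname{span}(e_t)$.
   - Let $x_t$ minimize $\phi$ on the segment $[x_{t-1},z_t]$. If $\phi(x_t)\le\ell+G/4$, set $x\leftarrow x_t$ and end the phase.
3. Return $x$.

Each step uses two products. The number $l$ is always a lower bound on $\min\phi$, so the output carries a certificate. Within a phase the sets $K_t$ are compact, convex and nested. Write $\Delta_t=z_t-z_{t-1}$.

**Lemma 1.** *Suppose a phase completes $T$ steps and $\phi(x_T)>\ell$. Then $e_1,\dots,e_T$ are orthonormal, $\rho_t=\langle e_t,A\Delta_t\rangle$, and*

$$\phi(x_T)-\ell\le 2\min\Big\{\frac{\sum_t\rho_t^2}{T^2},\ \frac{(\sum_t\rho_t)^2}{T^3}\Big\}. \tag{5}$$

Arbitrary centers give $\rho_t\le D$ and hence the conditional gradient rate $D^2/T$. We will choose centers for which both numerators in (5) are bounded independently of $T$.

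## 3. Centers that adapt to every matrix

Choosing points with little movement in nested convex sets is a known problem (Bubeck et al., 2020). Here the relevant measure of movement depends on the unknown matrix $A$. We control all these measures at once by bounding randomly signed sums of the steps.

**Lemma 2.** *Fix any probability law for a sequence of signs $(\varepsilon_t)$. There is a deterministic rule which, given nonempty compact convex sets $B\supseteq K_1\supseteq K_2\supseteq\cdots$ one at a time, selects $z_t\in K_t$ so that, with $z_0=0$,*

$$\mathbf E\Big\|\sum_{t=1}^T\varepsilon_t(z_t-z_{t-1})\Big\|^2\le2\beta^2\qquad\text{for all }T. \tag{6}$$

*Each set may depend on the previous centers.*

No signs are actually drawn. The rule averages over them. Its proof uses Burkholder's function, which Foster et al. (2017) brought to online learning to control signed sums of gradients. We apply it to the iterates instead, with a variational inequality taking the place of the martingale property.

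**Theorem 1.** *With the rule of Lemma 2 for independent uniform signs, Algorithm 1 returns $x$ with $\phi(x)-\min\phi\le\epsilon$ within the number of products in (3). The implied constant is absolute.*

For sparse and low-rank problems there is an explicit rule. Let $\mathcal S_p$ be the set of positive semidefinite $p\times p$ matrices with unit trace, $p\ge2$. Suppose $B=\Pi(\mathcal S_p)$ for a linear map $\Pi$ with $\Pi(I)=0$. For the nuclear norm on $n_1\times n_2$ matrices, take $p=n_1+n_2$ and let $\Pi(Z)$ be twice the off-diagonal block. For the $\ell_1$ norm, take $p=2n$ and $\Pi(Z)_i=Z_{ii}-Z_{n+i,n+i}$.

Start each phase with $Z_0=N_0=I/p$. Let $(Z_t,N_t)$ be a saddle point of

$$\min_{Z\in\mathcal S_p,\ \Pi(Z)\in K_t}\ \ \max_{N\succeq N_{t-1}}\ \mathcal L(Z,N)\triangleq\operatorname{tr}(Z\log Z+Z\log N-N), \tag{7}$$

and set $z_t=\Pi(Z_t)$. The matrix $N_t$ acts as a running maximum of the iterates, as in Doob's maximal inequality.

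**Theorem 2.** *With the rule (7), Algorithm 1 stops after $O\big(1+(w^2/\epsilon)^{1/3}\log p\big)$ products.*

Lemma 2 also gives acceleration for other losses.

**Theorem 3.**

1. *Let $f$ be convex and differentiable, and suppose that for some unknown matrix $A$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|A(y-x)\|_2^2\qquad(x,y\in B).$$
*Then $f+\Psi$ can be minimized to accuracy $\epsilon$ with $O(1+\beta D/\sqrt\epsilon)$ evaluations of $f$ and $\nabla f$.*

2. *Let $\|\cdot\|'$ be a norm on the range space of $A$, and let $\beta$ bound both UMD constants. Put $D'=\max_{x\in B}\|Ax\|'$. Over any nonempty compact convex $\mathcal X\subseteq B$, the function $\|Ax-b\|'$ can be minimized to accuracy $\epsilon$ with $2T$ products, for any power of two $T\geq2$ such that*
$$(T-1)\epsilon>4\beta^2D'\log_2T+2\|b\|'.$$

Part 1 covers logistic regression, and its guarantee holds for the best quadratic upper bound on $f$. Part 2 gives a $\widetilde O(1/\epsilon)$ rate like Sherman's for every pair of norms listed above, using only products with $A$ and $A^T$.

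## 4. Homotopy continuation for structured recovery

Let $\mathcal R$ be a norm with dual $\mathcal R_*$ and UMD constant $\beta$. Define

$$\phi_\lambda(x)=\tfrac12\|Ax-b\|_2^2+\lambda\mathcal R(x).$$

We use conditions of the type standard for decomposable regularizers (Agarwal et al., 2012).

**Assumption 1.** *We have $b=A\bar x+\xi$ and $\lambda_{\rm tgt}\ge2\mathcal R_*(A^T\xi)$, with $\lambda_{\rm tgt}>0$. There are $s,\mu>0$ such that for all $h$,*

$$\mathcal R(\bar x+h)-\mathcal R(\bar x)\ge\mathcal R(h)-2\sqrt s\,\|h\|_2, \tag{8}$$

$$\mathcal R(h)\le6\sqrt s\,\|h\|_2\ \Longrightarrow\ \|Ah\|_2^2\ge\mu\|h\|_2^2. \tag{9}$$

Condition (8) holds for the $\ell_1$ norm if $\bar x$ has $s$ nonzero entries. It holds for a group norm with $s$ active disjoint groups, and for the nuclear norm with $s=2\operatorname{rank}(\bar x)$. Define

$$\|h\|_{(s)}^2=\|h\|_2^2+\frac{\mathcal R(h)^2}{s},\qquad \kappa_s=\frac1\mu\max_{h\ne0}\frac{\|Ah\|_2^2}{\|h\|_{(s)}^2},\qquad d_s=\frac s\mu\,\mathbf E\,\mathcal R_*(A^Tg)^2 .$$

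The number $\kappa_s$ is a restricted condition number. The number $d_s$ counts statistical degrees of freedom: for noise $N(0,\sigma^2I)$, the usual bound on the squared prediction error is of order $\sigma^2d_s$.

**Algorithm 2** (input: $\lambda_{\rm tgt},s,\mu$)

1. Set $\hat x_0=0$ and $\lambda_0=\max\{\mathcal R_*(A^Tb),\lambda_{\rm tgt}\}$.
2. For $k=0,1,\dots$, while $\lambda_k>\lambda_{\rm tgt}$:
   - Set $\lambda_{k+1}=\max\{\lambda_k/2,\lambda_{\rm tgt}\}$ and $r_k=27\lambda_k\sqrt s/\mu$.
   - Use Algorithm 1 to minimize $\phi_{\lambda_{k+1}}$ over $\|x-\hat x_k\|_{(s)}\le r_k$ to accuracy $\lambda_{k+1}^2s/\mu$. Call the result $\hat x_{k+1}$.

**Theorem 4.** *Under Assumption 1, every stage satisfies $\|\hat x_k-\bar x\|_2\le6\lambda_k\sqrt s/\mu$. The total number of products is*

$$O\Big(\Big[1+\min\big\{\beta\sqrt{\kappa_s},\ (\beta^2d_s)^{1/3}\big\}\Big]\Big[1+\log\frac{\lambda_0}{\lambda_{\rm tgt}}\Big]\Big).$$

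*For the $\ell_1$ and nuclear norms, one may instead use the balls $\mathcal R(x-\hat x_k)\le\sqrt s\,r_k$ and the rule (7). The first bracket then becomes $1+d_s^{1/3}\log p$.*

For the $\ell_1$ norm, $\kappa_s\le2\rho_+(A,s)/\mu$, where $\rho_+(A,s)$ is the largest $s$-sparse eigenvalue of $A^TA$. Unlike Lin & Xiao (2014), we need no inequality linking the upper eigenvalues to the sparsity level. On the other hand, Algorithm 2 takes $s$ and $\mu$ as inputs, and with noise it stops at statistical accuracy. Without noise, $\lambda_{\rm tgt}$ is arbitrary and the iterates converge linearly to $\bar x$.

## 5. Lower bounds

Both results concern arbitrary deterministic methods, with no restriction on their queries or computation. The first shows that the cube-root bound is optimal up to logarithms in every geometry where $\beta$ is polylogarithmic.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Take any norm on $\mathbb R^n$, any $T\ge1$ with $n\ge4(T+1)$, and any deterministic method using $T$ products. Then there are $A\neq0$ and $b\in A(B)$ for which its output satisfies*

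$$\|A\hat x-b\|_2^2\ge\frac{c\,w^2}{T^3\log^2(T+1)}.$$

The second shows that restricted conditioning alone is insufficient, even when it is measured on the exact descent cone.

**Theorem 6.** *For each $T\ge1$ there is a norm $\mathcal R$, in dimension polynomial in $T$, with the following property. For every deterministic method using $T$ products, there are $A$ and $\bar x$, with $\mathcal R(\bar x)=1$ and $b=A\bar x$, such that:*

1. *on the cone generated by $\{x-\bar x:\mathcal R(x)\le1\}$, the largest and smallest values of $\|Ah\|_2^2/\|h\|_2^2$ have ratio at most $500(T+1)$;*
2. *for the unit ball of $\mathcal R$, we have $D\le3$ and $w^2=O(\log(T+1))$;*
3. *the output satisfies $\|\hat x-\bar x\|_2\ge\|\bar x\|_2/2$ and $\|A\hat x-b\|_2^2\ge1/(T+1)$.*

Thus halving the error can take a number of products linear in the restricted condition number. Neither bound in (3) holds for all norms with $\beta$ replaced by a power of $\log n$. We leave the corresponding questions for randomized methods open.

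## 6. Appendix

### 6.1. Proof of Lemma 1

By induction, $E_t$ contains $b$, $Ax_{t-1}$ and $Az_{t-1}$. Since $e_t\perp E_t$, we have $\rho_t=\langle e_t,A\Delta_t\rangle$.

Put $\delta_t=\phi(x_t)-\ell$. By (4), convexity of $\phi_{E_t}$, and $z_t\in K_t$,

$$\delta_t\le(1-\alpha)\delta_{t-1}+\tfrac12\alpha^2\rho_t^2\qquad\text{for all }\alpha\in[0,1].$$

The $\delta_t$ are nonincreasing, so all are positive. Taking $\alpha=1$ shows that $\rho_t>0$. Hence the $e_t$ are orthonormal.

Write $\delta=\delta_{t-1}$ and $c=\rho_t^2/2$, and take $\alpha=\delta/(\delta+2c)$. This gives $\delta_t\le c\delta(3\delta+4c)/(\delta+2c)^2$, so

$$\frac1{\delta_t}\ge\frac1\delta+\frac{\delta+c}{c(3\delta+4c)}\ge\frac1{\delta_{t-1}}+\frac1{2\rho_t^2}.$$

Therefore $\delta_T\le2/\sum_t\rho_t^{-2}$. By Jensen's inequality, $\sum_t\rho_t^{-2}$ is at least $T^2/\sum_t\rho_t^2$ and at least $T^3/(\sum_t\rho_t)^2$. ∎

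### 6.2. Proof of Lemma 2

We use Burkholder's theorem (Burkholder, 1986; Hytönen et al., 2016, Section 4.5). It provides a function $U:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that

- $U(0,0)\le0$;
- $U(x,y)\ge\|y\|^2-\beta^2\|x\|^2$;
- $h\mapsto U(x+h,y+\varepsilon h)$ is concave for all $x,y$ and $\varepsilon=\pm1$.

The function $U$ is separately concave in $x+y$ and $x-y$, and hence continuous. Average it with $U(-x,-y)$ and convolve with a smooth even probability density of sufficiently small support. The result $V$ is smooth, has the same concavity property, and satisfies $\nabla V(0,0)=0$. By Jensen's inequality in $y$ and continuity at the origin,

$$V(x,y)-V(0,0)\ge\|y\|^2-2\beta^2\qquad(x\in B). \tag{10}$$

Let $Y_t=\sum_{j\le t}\varepsilon_j\Delta_j$. Given the earlier centers, define the continuous map

$$\Gamma_t(z)=\mathbf E\Big[(\nabla_1V+\varepsilon_{t+1}\nabla_2V)\big(z,\ Y_{t-1}+\varepsilon_t(z-z_{t-1})\big)\Big].$$

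By Brouwer's theorem, $z\mapsto\operatorname{Proj}_{K_t}(z+\Gamma_t(z))$ has a fixed point in $K_t$, where the projection is Euclidean. Choose it as $z_t$. Then

$$\langle\Gamma_t(z_t),z-z_t\rangle\le0\qquad\text{for all }z\in K_t. \tag{11}$$

The centers depend only on the law of the signs, so the $\Delta_t$ are deterministic. Concavity along $(\Delta_{t+1},\varepsilon_{t+1}\Delta_{t+1})$ gives

$$\mathbf EV(z_{t+1},Y_{t+1})\le\mathbf EV(z_t,Y_t)+\langle\Gamma_t(z_t),z_{t+1}-z_t\rangle .$$

The last term is nonpositive by (11), because $z_{t+1}\in K_t$. For the first step, concavity and $\nabla V(0,0)=0$ give $\mathbf EV(z_1,Y_1)\le V(0,0)$. Thus $\mathbf EV(z_T,Y_T)\le V(0,0)$, and (10) yields (6). ∎

### 6.3. Proof of Theorem 1

Consider a phase as in Lemma 1, and let $Y=\sum_t\varepsilon_t\Delta_t$. Independence of the signs and (6) give

$$\sum_t\rho_t^2\le\sum_t\|A\Delta_t\|_2^2=\mathbf E\|AY\|_2^2\le2\beta^2D^2. \tag{12}$$

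Next put $X=A^T\sum_t\varepsilon_te_t$. Let $g_t=\langle g,e_t\rangle$. These are independent standard Gaussians, because the $e_t$ are orthonormal. Apply Jensen's inequality first to the magnitudes $|g_t|$ and then to the remaining coordinates of $g$:

$$\mathbf E\|X\|_*^2\le\frac\pi2\,\mathbf E\Big\|A^T\sum_tg_te_t\Big\|_*^2\le\frac\pi2w^2 .$$

Hence

$$\sum_t\rho_t=\sum_t\langle A^Te_t,\Delta_t\rangle=\mathbf E\langle X,Y\rangle\le\big(\mathbf E\|X\|_*^2\;\mathbf E\|Y\|^2\big)^{1/2}\le\sqrt\pi\,\beta w .$$

Lemma 1 now gives

$$\phi(x_T)-\ell\le\beta^2\min\{4D^2/T^2,\ 2\pi w^2/T^3\}.$$

By (4), the initial gap is at most $D^2/2\le w^2/2$. Since $\beta\ge1$, a phase with gap $G$ therefore uses

$$O\big(\min\{(\beta^2D^2/G)^{1/2},\ (\beta^2w^2/G)^{1/3}\}\big)$$

products. Each phase multiplies the gap by at most $3/4$, and every phase starts with $G>\epsilon$. Summing the two geometric series proves (3). ∎

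### 6.4. Proof of Theorem 2

The function $\mathcal L$ is continuous and convex in $Z$. It is concave in $N$ because the logarithm is operator concave. It tends to $-\infty$ uniformly in $Z$ as $\operatorname{tr}N\to\infty$. Hence (7) has a saddle point. Consider a phase as in Lemma 1.

*Movement.* For $Z,Z'\in\mathcal S_p$,

$$\mathrm{KL}(Z'\|Z)\triangleq\operatorname{tr}Z'(\log Z'-\log Z)\ge\|Z'^{1/2}-Z^{1/2}\|_F^2 .$$

To see this, sum the scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ over pairs of eigenvalues, weighted by the squared inner products of their eigenvectors.

Suppose $Z$ minimizes $\mathcal L(\cdot,N)$ on a convex set containing $Z'$, and let $Z_\theta=(1-\theta)Z+\theta Z'$. Then

$$\begin{aligned}\theta\,[\mathcal L(Z',N)-\mathcal L(Z,N)]&\ge(1-\theta)\mathcal L(Z,N)+\theta\mathcal L(Z',N)-\mathcal L(Z_\theta,N)\\&=(1-\theta)\mathrm{KL}(Z\|Z_\theta)+\theta\,\mathrm{KL}(Z'\|Z_\theta)\\&\ge\theta\,\|Z'^{1/2}-Z_\theta^{1/2}\|_F^2.\end{aligned}$$

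Divide by $\theta$ and let $\theta\to0$. The resulting inequality applies to $(Z,Z',N)=(Z_{t-1},Z_t,N_{t-1})$, because the sets are nested and $Z_0$ minimizes $\mathcal L(\cdot,N_0)$ on $\mathcal S_p$. With $m_t=\|Z_t^{1/2}-Z_{t-1}^{1/2}\|_F$, we get

$$\mathcal L(Z_t,N_t)\ge\mathcal L(Z_t,N_{t-1})\ge\mathcal L(Z_{t-1},N_{t-1})+m_t^2 .$$

Let $\nu=\operatorname{tr}N_T$. We have $\mathcal L(Z_0,N_0)=-2\log p-1$ and $\mathcal L(Z_T,N_T)\le\log\nu-\nu\le-\nu/2$. Thus

$$\sum_tm_t^2+\frac\nu2\le2\log p+1. \tag{13}$$

*Domination.* Any positive semidefinite matrix may be added to $N_t$ in (7). Optimality therefore implies

$$\int_0^\infty(N_t+uI)^{-1}Z_t(N_t+uI)^{-1}\,du\preceq I. \tag{14}$$

The eigenvalues of $N_t$ lie in $[1/p,\nu]$. Split this range into $J=O(\log p)$ intervals $[a_j,2a_j)$, with spectral projectors $Q_j$. Let $v$ be a top unit eigenvector of $Q_jZ_tQ_j$ in the range of $Q_j$, with eigenvalue $\zeta$. Test (14) on $v$, using $Q_jZ_tQ_j\succeq\zeta vv^T$:

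$$1\ge\zeta\int_0^\infty\big(v^T(N_t+uI)^{-1}v\big)^2du\ge\frac{\zeta}{2a_j}.$$

The Cauchy–Schwarz inequality gives $Z_t\preceq J\sum_jQ_jZ_tQ_j$. Consequently

$$Z_t\preceq2JN_t\preceq2JN_T, \tag{15}$$

and this also holds for $t=0$.

*Conclusion.* Let $G_t=\Pi^*(A^Te_t)$, a symmetric matrix. Since $B=\Pi(\mathcal S_p)$ is symmetric, $\|\Pi^*y\|_{\rm op}=\|y\|_*$ for all $y$. Hence

$$\Big\|\sum_tG_t^2\Big\|_{\rm op}\le\mathbf E\Big\|\sum_tg_tG_t\Big\|_{\rm op}^2\le w^2 .$$

By Lemma 1 and (15),

$$\rho_t=\operatorname{tr}\Big[G_t\big(Z_t^{1/2}+Z_{t-1}^{1/2}\big)\big(Z_t^{1/2}-Z_{t-1}^{1/2}\big)\Big]\le m_t\big(8J\operatorname{tr}(G_t^2N_T)\big)^{1/2}.$$

Cauchy–Schwarz and (13) yield

$$\Big(\sum_t\rho_t\Big)^2\le8J\nu w^2\sum_tm_t^2=O(w^2\log^3p).$$

Apply Lemma 1 and sum over the phases as in Section 6.3. ∎

### 6.5. Proof of Theorem 3

*Part 1.* Use the outer loop of Algorithm 1. Initialize it by minimizing the linearization of $f$ at $0$ plus $\Psi$, which gives a gap of at most $D^2/2$. Within a phase, use the recursion of Lan (2015), with $\alpha_t=2/(t+1)$ and $K_0=B$:

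$$\begin{aligned}y_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\\K_t&=\{z\in K_{t-1}:f(y_t)+\langle\nabla f(y_t),z-y_t\rangle+\Psi(z)\le\ell\},\\x_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_t.\end{aligned}$$

Choose $z_t$ by Lemma 2 with independent signs. If $K_t$ is empty, then $\ell$ is a lower bound on the optimal value. Otherwise $x_t-y_t=\alpha_t\Delta_t$, so $\delta_t=(f+\Psi)(x_t)-\ell$ satisfies

$$\delta_t\le(1-\alpha_t)\delta_{t-1}+\tfrac12\alpha_t^2\|A\Delta_t\|_2^2.$$

Multiply by $t(t+1)$ and sum. As in (12), $\sum_t\|A\Delta_t\|_2^2\le2\beta^2D^2$, so $\delta_T\le4\beta^2D^2/T^2$. Summing over the phases proves the claim.

*Part 2.* Let $z=(x,y)$ range over the product $K_1$ of $\mathcal X$ and the dual unit ball of $\|\cdot\|'$. In the $\ell_2$-sum of the two norms, this set has radius at most $\sqrt2$. Define

$$\mathcal G(z,z')=\langle y',Ax-b\rangle-\langle y,Ax'-b\rangle,\qquad K_{t+1}=\{z\in K_t:\mathcal G(z_t,z)\ge\epsilon\}.$$

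Each cut needs two products. If some $K_t$ is empty, the minimax theorem gives a convex combination $\bar z$ of the centers with $\max_{z\in K_1}\mathcal G(\bar z,z)<\epsilon$. This maximum is the duality gap of $\bar z$, so its first component is $\epsilon$-optimal.

Apply Lemma 2 with the following law. Choose $k$ uniformly from $\{0,\dots,\log_2T-1\}$. Give each dyadic block of $2^k$ indices one common sign, uniformly and independently across blocks. After scaling, (6) gives $\mathbf E\|Y_T\|^2\le4\beta^2$.

Suppose that $K_T$ is nonempty. The bilinear part $\omega$ of $\mathcal G$ is skew and satisfies $|\omega(z,z')|\le D'\|z\|\|z'\|$. The terms involving $b$ telescope, so

$$(T-1)\epsilon\le\sum_{t<T}\mathcal G(z_t,z_{t+1})\le\sum_{i<j}\omega(\Delta_i,\Delta_j)+2\|b\|' .$$

Group the pairs $i<j$ by the smallest dyadic block $I$ containing both. Write $\Delta_{I^-}$ and $\Delta_{I^+}$ for the sums of the steps over its two halves. With independent signs $\sigma_I$, the blocks of length $2^{k+1}$ contribute

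$$\mathbf E\,\omega\Big(\sum_I\sigma_I\Delta_{I^-},\ \sum_I\sigma_I\Delta_{I^+}\Big)\le D'\,\mathbf E\big[\|Y_T\|^2\mid k\big].$$

Here we used Cauchy–Schwarz and the fact that deleting terms cannot increase the second moment of the norm of a randomly signed sum. Summing over $k$ gives at most $4\beta^2D'\log_2T$. This contradicts the choice of $T$. ∎

### 6.6. Proof of Theorem 4

Let $\lambda\ge\lambda_{\rm tgt}$ and $R=\lambda\sqrt s/\mu$. Suppose that

$$\phi_\lambda(\bar x+h)\le\phi_\lambda(\bar x)+\lambda^2s/\mu. \tag{16}$$

Expanding the square and using (8) and the noise bound gives

$$\tfrac12\|Ah\|_2^2+\tfrac\lambda2\mathcal R(h)\le\lambda\sqrt s\,(2\|h\|_2+R). \tag{17}$$

If $\|h\|_2\ge R$, then (17) implies $\mathcal R(h)\le6\sqrt s\|h\|_2$. Then (9) and (17) give $\|h\|_2\le6R$. So $\|h\|_2\le6R$ in every case. Substituting in (17) yields $\mathcal R(h)\le26\sqrt sR$, and therefore $\|h\|_{(s)}\le27R$.

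The point $\hat x_0=0$ minimizes $\phi_{\lambda_0}$, so it satisfies (16). If $\hat x_k$ satisfies (16) at $\lambda_k$, then $\bar x$ is feasible in the next stage. Hence $\hat x_{k+1}$ satisfies (16) at $\lambda_{k+1}$. This proves the error bound.

The norm $\|\cdot\|_{(s)}$ has UMD constant at most $\beta$, and its unit ball lies in $\{\mathcal R\le\sqrt s\}$. After translation and scaling, stage $k$ is an instance of (1) with

$$D^2=r_k^2\mu\kappa_s,\qquad w^2\le r_k^2\mu d_s,\qquad \epsilon\ge\mu r_k^2/54^2 .$$

Theorem 1 gives its cost, and there are $\lceil\log_2(\lambda_0/\lambda_{\rm tgt})\rceil$ stages. The ball $\mathcal R(x-\hat x_k)\le\sqrt s\,r_k$ also contains $\bar x$ and obeys the same bound on $w$. Theorem 2 gives the last statement. ∎

### 6.7. A resisting oracle

Both lower bounds use a construction in the style of Nemirovsky (1992). Put $N=T+1$. In round $t\le T$, allow the method to submit two vectors $v_t,u_t$ and receive both $Mv_t$ and $M^Tu_t$. Denote its output by $v_N$.

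Fix a unit vector $q_0\in\mathbb R^{2N}$ and put $b=-q_0$. In round $t$, choose a vector $a_t\perp v_1,\dots,v_t$ and a unit vector $q_t\perp q_0,\dots,q_{t-1},u_1,\dots,u_t$. After the output, choose $a_N\perp v_1,\dots,v_N$ and put $q_N=0$. Define

$$M=\sum_{t=1}^N(q_t-q_{t-1})a_t^T .$$

Terms with index greater than $t$ contribute nothing to $Mv_t$ or $M^Tu_t$. Each answer can therefore be given when it is requested, and all answers agree with the final matrix.

The vector $q=\sum_{t=0}^{N-1}q_t$ has length $\sqrt N$ and satisfies

$$\langle q,Mx-b\rangle=1-\langle a_N,x\rangle. \tag{18}$$

In particular, $\|Mv_N-b\|_2^2\ge1/N$. Also, $Mx=b$ whenever $\langle a_t,x\rangle=1$ for all $t$.

### 6.8. Proof of Theorem 5

For a symmetric convex body $L\subset\mathbb R^d$, write $W(L)^2=\mathbf E\max_{y\in L}\langle g,y\rangle^2$. We use two classical results (Pisier, 1989, Chapters 2, 3 and 5), in which $C$ is an absolute constant.

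- *Figiel, Tomczak-Jaegermann and Pisier.* Every such body has an invertible linear image $L$ with $W(L)W(L^\circ)\le Cd\log(d+1)$.
- *The low-$M^*$ estimate.* For even $d$, there is a subspace $F$ of dimension $d/2$ such that $L^\circ\cap F$ has Euclidean radius at most $CW(L^\circ)/\sqrt d$.

Take $d=4N$, and let $L$ be a $d$-dimensional linear image of $B$ in the position given by the first result. By polarity, the orthogonal projection of $L$ onto $F$ contains a Euclidean ball of radius $\sqrt d/(CW(L^\circ))$. Projection does not increase $W$. After rescaling, we obtain a linear map $\Lambda:\mathbb R^n\to\mathbb R^{2N}$ with

$$\Lambda(B)\supseteq\{y:\|y\|_2\le\sqrt N\},\qquad W(\Lambda(B))=O(N\log N).$$

Run Section 6.7 with $A=M\Lambda$, applying $\Lambda$ to the method's right-hand queries and to its output. Dimension $2N$ allows the $a_t$ to be chosen orthonormal. Then $\sum_ta_t\in\Lambda(B)$, so $b\in A(B)$.

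Moreover $\|M\|_{\rm op}\le2$, so $M^Tg$ has covariance at most $4I$. Jensen's inequality gives $w\le2W(\Lambda(B))=O(N\log N)$. The squared residual of the output is at least $1/N$, which proves the theorem. ∎

### 6.9. Proof of Theorem 6

*The norm.* Take a rooted tree of depth $N=T+1$ in which each internal node has $H=512N^3$ children. Assign to each nonroot node $v$ a unit vector $\chi_v\in\mathbb R^k$, with $|\langle\chi_v,\chi_{v'}\rangle|\le1/H$ for $v\ne v'$. By Hoeffding's inequality and a union bound, random sign vectors achieve this with $k=O(H^2N\log H)$.

Put $\theta_t=1/(4\sqrt N)$ for $t<N$, and $\theta_N=1$. For a path $\pi=(\pi_1,\dots,\pi_N)$ from the root to a leaf, define

$$x_\pi=(\theta_1\chi_{\pi_1},\dots,\theta_N\chi_{\pi_N})\in(\mathbb R^k)^N .$$

The unit ball of $\mathcal R$ is the convex hull of the points $\pm x_\pi$ and the Euclidean ball of radius $1/(32N^{3/2})$. We call all these points *generators*.

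*The matrix.* We select $\pi$ while running Section 6.7. At step $t\le N$, let $P$ project onto the span of the $t$-th blocks of $v_1,\dots,v_t$. The Gram matrix of the children of the current node has norm at most $2$. Hence some child $\pi_t$ satisfies

$$\|P\chi_{\pi_t}\|_2^2\le2N/H=(16N)^{-2}. \tag{19}$$

Let $a_t$ be supported on block $t$, where it equals

$$\frac{(I-P)\chi_{\pi_t}}{\theta_t\,\|(I-P)\chi_{\pi_t}\|_2^2}.$$

Set $A=M$ and $\bar x=x_\pi$. Then $\langle a_t,\bar x\rangle=1$ for all $t$, so $b=A\bar x$.

For a generator $x$, put $c_t=\langle a_t,x\rangle$. If $x=\pm x_{\pi'}$ and $\pi'$ shares exactly $j$ nodes with $\pi$, then $c_1=\dots=c_j=\pm1$. By (19), $|c_t|\le1/(4N)$ for $t>j$. Points of the small ball satisfy the same description with $j=0$, since $\|a_t\|_2\le8\sqrt N$. Thus

$$Ax=\pm(q_j-q_0)+\sum_{t>j}c_t(q_t-q_{t-1}).$$

This is a combination of the $q_t$ with absolute coefficients summing to at most $3$. Hence $D\le3$ and $w^2\le9\,\mathbf E\max_t\langle g,q_t\rangle^2=O(\log N)$, which is Part 2.

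*The cone.* Let $\chi$ be $\chi_{\pi_N}$ placed in the last block. For every generator $x\ne\bar x$, the vector $h=x-\bar x$ satisfies

$$\|h\|_2\le3,\qquad\|Ah\|_2\le4,\qquad-\langle\chi,h\rangle\ge\tfrac34,\qquad\langle q,Ah\rangle=1-c_N\ge\tfrac34,$$

where the last relation uses (18). The third shows that $\mathcal R(\bar x)=1$.

All four bounds persist under convex combinations. Every nonzero vector in the descent cone is a positive multiple of such a combination, so on this cone

$$\frac1{4\sqrt N}\le\frac{\|Ah\|_2}{\|h\|_2}\le\frac{16}3 .$$

This proves Part 1.

Finally, the last block of $\hat x=v_N$ lies in the range of the projector used at step $N$. By (19),

$$\|\hat x-\bar x\|_2^2\ge1-(16N)^{-2}\ge\|\bar x\|_2^2/4.$$

Together with (18), this proves Part 3. ∎
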